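# OPTIMALLY EFFICIENT SOLVERS FOR NONLINEAR EQUATIONS WITH A HÖLDER DERIVATIVE IN INFINITE-DIMENSIONAL BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest worst-case efficiency index of deterministic solvers of $F(x)=0$ in an infinite-dimensional real Banach space when $F'$ is only Hölder continuous. Values of $F$ and $F'$ have arbitrary positive costs, while memory and linear algebra are free. The optimum is attained by a Newton-like method that renews the derivative along a balanced schedule. For uncountably many cost ratios, no iteration with fixed numbers of evaluations per step is optimal. For equal costs the optimal index is $(2+\sqrt2)^{1/3}$ if $F'$ is Lipschitz and $(1+\sqrt2)^{1/2}$ if $F''$ is Lipschitz, and we find it for all Hölder classes in between.

2020 *Mathematics Subject Classification*: 65J15, 65Y20, 68R15.

*Key words and phrases*: Banach space, local convergence, efficiency index, maximal order, Sturmian word.

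**1. Introduction.** Let $\mathcal E_1,\mathcal E_2$ be real Banach spaces, let $\Omega\subset\mathcal E_1$ be open, and let $F:\Omega\to\mathcal E_2$ be Fréchet differentiable. We wish to approximate a simple solution $x_*$ of

$$F(x)=0 \tag{1.1}$$

as cheaply as possible, using values of $F$ and $F'$.

Argyros and George [1] study a sixth order solver with four evaluations per step. They prove its local convergence from conditions on $F'$ alone, whereas its order rests on higher derivatives. This raises the question of which solver is the most efficient when conditions on $F'$ are all that is available.

The answer is the following method. A *schedule* is a word $\sigma_1\sigma_2\dots$ in the letters R and J. The $n$th evaluation is made at $x_{n-1}$. It is an evaluation of $F$ if $\sigma_n=\mathrm R$, and of $F'$ if $\sigma_n=\mathrm J$. Let $i(n)+1$ and $j(n)+1$ be the positions of the last R and the last J in $\sigma_1\dots\sigma_n$, and set

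$$x_n=x_{i(n)}-F'(x_{j(n)})^{-1}F(x_{i(n)}). \tag{1.2}$$

If one of the letters is still missing, we call $n$ *initial* and set $x_n=x_0$.

For example, the schedule JRRJRR… gives the iteration

$$u_k=\xi_k-B_k^{-1}F(\xi_k),\quad B_{k+1}=F'\big(u_k-B_k^{-1}F(u_k)\big),\quad \xi_{k+1}=u_k-B_{k+1}^{-1}F(u_k). \tag{1.3}$$

It needs the same evaluations and factorizations as the third order two-step Newton method with a frozen derivative, and one more linear solve. Its guaranteed R-order for Lipschitz $F'$ is $2+\sqrt2$. This covers $F(x)=x+x|x|$, which has no second derivative at its zero.

Our optimality results concern the worst case for deterministic solvers, with arbitrary rules and memory, in an infinite-dimensional space. Only evaluations are counted.

- For every concave modulus of continuity of $F'$ and every schedule, (1.2) has the least possible error after $n$ evaluations, up to a factor independent of the initial error (Theorem 3.1).
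- For Hölder continuous $F'$ and every cost ratio, there is a unique optimal frequency of derivative evaluations, and it is optimal to spread them evenly. This frequency is a devil's staircase in the cost ratio (Theorem 4.2).
- For equal costs and Lipschitz $F'$, no solver is more efficient than (1.3). We also find the optimum for equal costs and Hölder continuous $F''$ (Theorem 5.1).

The best methods previously known to us under conditions on $F'$ alone are the frozen derivative methods of Traub [17] and Shamanskii [16]. We show that their classical efficiency index is never optimal. Solving twice with the same residual is an idea of King [10] and Werner [18], who evaluate $F'$ at a midpoint and obtain order $1+\sqrt2$ from conditions on $F''$.

As for barriers, Colbrook [8] proved the Kung–Traub bound $2^{n-1}$ [12] for $n$ evaluations without memory. Castro Marín [7] proved the corresponding bound for systems, with a refinement for paired evaluations. These bounds come from analytic scalar equations and do not give the optimum in our setting.

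Our lower bounds use perturbations that preserve all earlier answers, as in [6, 8], together with the hiding of new directions, as in [15]. The optimization of the schedule adapts ideas from the theory of the joint spectral radius: Barabanov's extremal norms [2], the Sturmian optimizers of Bousch and Mairesse [5] and Kozyakin [11], and the staircase of Morris and Sidorov [14].

Section 2 contains the local convergence analysis, Section 3 the lower bound, and Section 4 the optimal schedules. Section 5 treats second derivatives, and Section 6 gives examples.

**2. Local convergence analysis.** Let $w:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $w(0)=0$. Fix a schedule and $\delta>0$, and put $l(n)=\min\{i(n),j(n)\}$. Define $\varepsilon_n=\delta$ for initial $n$, and otherwise

$$\varepsilon_n=3w(\varepsilon_{l(n)})\,\varepsilon_{i(n)}. \tag{2.1}$$

For $0<\theta\le1$ define $a_n=1$ for initial $n$, and otherwise

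$$a_n=a_{i(n)}+\theta a_{l(n)}. \tag{2.2}$$

Since $i(n)$ and $l(n)$ are nondecreasing, induction shows that $a_n$ is nondecreasing, and that $\varepsilon_n$ is nonincreasing if $3w(\delta)\le1$. We write $S(x,r)$ for an open ball and $e_n=\|x_n-x_*\|$.

We use the following *conditions* (A):

(A$_1$) $F$ is continuously differentiable, $F(x_*)=0$, and $F'(x_*)$ has a bounded inverse.

(A$_2$) $\bar S(x_*,\delta)\subset\Omega$ and $w(\delta)\le1/4$.

(A$_3$) $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le w(\|x-x_*\|)$ on $\bar S(x_*,\delta)$.

THEOREM 2.1. *Assume conditions* (A) *and $e_0\le\delta$. Then* (1.2) *is well defined, $e_n\le\varepsilon_n$ for all $n$, and $x_n\to x_*$ if* J *occurs and* R *occurs infinitely often. If $w(t)=Lt^\theta$ and $K=(3L)^{1/\theta}$, then*

$$Ke_n\le (K\delta)^{a_n}. \tag{2.3}$$

*Proof.* Let $n$ be noninitial and suppose the bound holds before $n$. Put $p=x_{i(n)}$ and $q=x_{j(n)}$. Both points lie within $\varepsilon_{l(n)}\le\delta$ of $x_*$. By the Banach lemma, $F'(q)$ is invertible and $\|F'(q)^{-1}F'(x_*)\|\le4/3$. The identity

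$$x_n-x_*=F'(q)^{-1}\int_0^1\big[F'(q)-F'(x_*+\tau(p-x_*))\big]\,d\tau\,(p-x_*) \tag{2.4}$$

gives $e_n\le\frac83w(\varepsilon_{l(n)})\varepsilon_{i(n)}\le\varepsilon_n$. Convergence follows from $\varepsilon_n\le\frac34\varepsilon_{i(n)}$. In the Hölder case, (2.1) reads $K\varepsilon_n=(K\varepsilon_{l(n)})^\theta K\varepsilon_{i(n)}$, which gives (2.3). ∎

**3. Lower bounds.** From now on $\mathcal E_1=\mathcal E_2=\mathcal E$ is any infinite-dimensional real Banach space, $x_0=0$ and $\Omega=S(0,1)$.

At step $n=1,2,\dots$, a *solver* chooses a letter $\sigma_n$ and a node $y_n\in\Omega$. It receives $F(y_n)$ or the whole operator $F'(y_n)$, according to the letter, and outputs $x_n\in\mathcal E$. Each choice is an arbitrary function of the answers already received. Partially defined rules are extended in any way.

Let $\mathcal F(w,\delta)$ consist of the $C^1$ operators $F:\Omega\to\mathcal E$ that have a zero $x_*$ with $\|x_*\|\le\delta$ and satisfy

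$$\|F'(x)-I\|\le\tfrac12,\qquad \|F'(x)-F'(y)\|\le\tfrac12w(\|x-y\|).$$

The zero is unique. We always take $\delta<1/2$ and $w(\delta)\le1/4$, so conditions (A) hold on this class.

THEOREM 3.1. *Let $w$ be concave. For every solver there is $F\in\mathcal F(w,\delta)$ such that*

$$e_n\ge\eta_n\varepsilon_n\quad\text{for all } n, \tag{3.1}$$

*where $\eta_n>0$ depends only on $n$ and $w$. If $w(t)=t^\theta$, then also*

$$\ln(1/e_n)\le Cn^2a_n\quad(n\ge1), \tag{3.2}$$

*with $C=C(\delta,\theta)$. Here $\varepsilon_n$ and $a_n$ belong to the schedule that the solver follows on $F$.*

*Proof.* For a scalar or vector function $g$ on $\Omega$, let $\|g\|_w$ be the largest of the suprema of $\|g(x)\|$, $\|g'(x)\|$ and $\|g'(x)-g'(y)\|/w(\|x-y\|)$. Call a scalar function *$n$-invisible* if it vanishes at the R-nodes among $y_1,\dots,y_n$ and its derivative vanishes at the J-nodes among them.

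*Step 1: the construction.* We build operators $F_n$ with zeros $z_n$, and answer query $n+1$ from $F_n$. After $n$ answers, $x_n$ and $y_{n+1}$ are determined. Choose a unit vector $v_n$ at distance one from the finite-dimensional space

$$Y_n=\operatorname{span}\{y_1,\dots,y_{n+1},x_n,v_0,\dots,v_{n-1}\}.$$

By the Hahn–Banach theorem there is a functional $t_n$ of norm one with $t_n(Y_n)=0$ and $t_n(v_n)=1$. Put

$$\rho_0=\delta/2,\qquad \rho_n=\kappa^n\min\{\rho_{n-1},G_n\},\qquad z_n=\sum_{k\le n}\rho_kv_k, \tag{3.3}$$

where $0<\kappa\le1/200$, and $G_n>0$ will depend only on the first $n$ queries. Then $z_n$ tends to a point $x_*$ with $\|x_*\|\le\delta$, and

$$|t_n(z_m)-\rho_n|\le\rho_n/100\quad(m\ge n). \tag{3.4}$$

Step 2 provides $n$-invisible functions $g_n$ with

$$\|g_n\|_w\le C_0,\qquad |g_n(z_n)|\ge G_n/(C_0n^3), \tag{3.5}$$

where $C_0$ depends only on $w$. Fix $\kappa$ so that $C_0^2n^32^{n+2}\kappa^n\le1$ for all $n\ge1$. Define

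$$F_0(x)=x-z_0,\qquad F_n(x)=F_{n-1}(x)-\frac{g_n(x)}{g_n(z_n)}F_{n-1}(z_n).$$

Then $F_n(z_n)=0$, and $F_n$ gives the same first $n$ answers as $F_{n-1}$. Inductively, $\|F_{n-1}(z_n)\|\le\frac32\rho_n$, so $\|F_n-F_{n-1}\|_w\le\frac32\,2^{-n-2}$ and $\|F_n-F_0\|_w\le\frac38$.

Hence $F_n$ converges in $\|\cdot\|_w$ to some $F\in\mathcal F(w,\delta)$ with zero $x_*$, and $F$ gives all the recorded answers. Since $t_n(x_n)=0$,

$$e_n\ge t_n(x_*)\ge\rho_n/2. \tag{3.6}$$

*Step 2: the invisible functions.* Fix smooth functions $\chi,\varphi$ on $\mathbb R$ such that $\chi=0$ on $(-\infty,\frac14]$, $\chi=1$ on $[\frac12,\infty)$, $\varphi$ has compact support, and $\varphi(\tau)=\tau$ on $[-2,2]$.

Suppose that $\Psi:\mathbb R^2\to\mathbb R$ and its derivatives are bounded, that $t,s$ are functionals of norm at most one, and that $0<h\le1$. Then $g=hw(h)\Psi(t/h,s/h)$ has norm bounded independently of $h,t,s$. Indeed, by concavity,

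$$\|g'(x)-g'(y)\|\le Cw(h)\min\{1,\|x-y\|/h\}\le Cw(\|x-y\|).$$

For initial $n$, take $G_n=\rho_{n-1}$. Use $g_n=1$ if only J has occurred, and $g_n=t_{n-1}$ if only R has occurred.

For other $n$, take $G_n=\rho_{i(n)}w(\rho_{l(n)})$. Put $t=t_{i(n)}$, $T=\rho_{i(n)}$, $s=t_{j(n)}$ and $D=\rho_{j(n)}$. Thus $t$ vanishes at all R-nodes so far, and $s$ at all J-nodes.

If $\sigma_n=\mathrm R$, then $T\le D$. The function

$$g_n=Dw(D)\varphi(t/D)\chi(s/D)$$

is $n$-invisible, and $g_n(z_n)=w(D)t(z_n)\ge G_n/2$ by (3.4).

If $\sigma_n=\mathrm J$, put $h=T/(2n)$. At most $n-1$ of the numbers $t(y_1),\dots,t(y_n)$ are nonzero, so some interval $(b,b+h)\subset(0,T/2)$ contains none of them. The function

$$g_n=hw(h)\chi((t-b)/h) \tag{3.7}$$

is $n$-invisible, and $g_n(z_n)=hw(h)\ge Tw(T)/(4n^2)=G_n/(4n^2)$. This proves (3.5).

*Step 3: comparison.* Suppose that $\rho_k\ge\eta\varepsilon_k$ for $k<n$, where $\eta\le1$. Then $\rho_{n-1}\ge\eta\varepsilon_n$, and concavity gives $G_n\ge\eta^2\varepsilon_n/3$. So (3.1) follows by induction from (3.3) and (3.6).

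For $w(t)=t^\theta$, put $\beta_n=\kappa^{n^2}\delta/2$. If $\rho_k\ge\beta_k^{a_k}$ for $k<n$, then both $\rho_{n-1}$ and $G_n$ are at least $\beta_{n-1}^{a_n}$. Hence $\rho_n\ge\beta_n^{a_n}$, which gives (3.2). ∎

REMARK 3.2. (a) By Theorems 2.1 and 3.1, $a_n$ is the exact maximal order, uniformly on the Hölder class, of a step without memory that follows $\sigma_1\dots\sigma_n$.

(b) For fixed $n$ we may stop at $F_n$. The bound (3.1) for this $n$ then holds in every dimension at least $2n+3$.

**4. Efficiency analysis.** Let $w(t)=t^\theta$ with $0<\theta\le1$. Let a value of $F$ cost $1$ and a value of $F'$ cost $c>0$. Denote by $K_n$ the cost of the first $n$ evaluations. The *efficiency index* of a solver is

$$\sup_\delta\ \inf_{F\in\mathcal F(w,\delta)}\ \liminf_{n\to\infty}\big(\ln^+(1/e_n)\big)^{1/K_n}. \tag{4.1}$$

As in [1], the radius $\delta$ is common to the whole class. If every iteration has the same cost $K$, then (4.1) is the usual index $p^{1/K}$, where $p$ is the guaranteed R-order.

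Split a schedule beginning with JR into the first J and blocks $\mathrm{RJ}^k$, $k\ge0$. Between blocks, consider the column vector $(a,d)=(a_n,a_{j(n)})$. It starts at $(1,1)$ and satisfies $d\le a$. By (2.2), the blocks R and RJ act through the matrices

$$Z=\begin{pmatrix}1&\theta\\0&1\end{pmatrix},\qquad N=\begin{pmatrix}1+\theta&0\\1&\theta\end{pmatrix},$$

respectively. Every longer block sends $(a,d)$ to $(1+\theta)(a,a)$.

For a word $W$ in $Z,N$, let $[W]$ be the matrix obtained by applying its letters from left to right. Let $a(W)$ be the first coordinate of $[W](1,1)$, let $|W|$ be the length, and let $|W|_N$ be the number of letters $N$. Put $K(W)=|W|+c|W|_N$.

LEMMA 4.1. *If $\sigma_1\dots\sigma_n$ contains $m\ge1$ letters* R *and $k\ge1$ letters* J*, then $a_n\le a(W)$ for some $W$ with $|W|=m$ and $|W|_N=\min\{k-1,m\}$.*

*Proof.* An opening $\mathrm J^r\mathrm R$ or $\mathrm R^r\mathrm J$ leaves $(a_n,a_{i(n)},a_{j(n)})=(1+\theta,1,1)$, so it can be replaced by JR. Blocks longer than RJJ can be shortened to RJJ. All blocks act monotonically on $(a,d)$.

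The last block RJJ is followed by $N^r$ for some $r\ge0$, and then by the end of the schedule or by $Z$. In the first case, replacing RJJ by $N$ preserves the final value of $a$. In the second case, $\mathrm{RJJ}\,N^rZ$ sends $(a,d)$ to $((1+\theta)^{r+2}a,(1+\theta)^{r+1}a)$. The word $N^{r+2}$ uses the same numbers of evaluations and gives at least this vector.

Repeating this removes all blocks RJJ. Finally, changing a $Z$ to $N$ cannot decrease $a(W)$, because $d\le a$. ∎

For $0\le\gamma\le1$, the *mechanical word* of slope $\gamma$ has $m$th letter $N$ if $\lfloor m\gamma\rfloor>\lfloor(m-1)\gamma\rfloor$, and $Z$ otherwise. Let $W_m(\gamma)$ be its prefix of length $m$. Let $\Sigma_\gamma$ be the schedule consisting of J followed by the corresponding blocks.

THEOREM 4.2. *For every $c>0$ there are $\lambda(c)>1$ and $\gamma(c)\in(0,1)$ with the following properties.*

(a) *No solver has efficiency index greater than $\lambda(c)$. Method* (1.2) *with schedule $\Sigma_{\gamma(c)}$ has index $\lambda(c)$.*

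(b) *Suppose that on every input the ratio of the numbers of* J*'s and* R*'s used by a solver tends to the same finite limit $\gamma'\ne\gamma(c)$. Then its index is less than $\lambda(c)$.*

(c) *The function $\gamma(c)$ is continuous and nonincreasing, maps $(0,\infty)$ onto $(0,1)$, and takes each rational value on an interval of positive length.*

*In particular, for uncountably many $c$, no iteration with fixed numbers of values of $F$ and $F'$ per step is optimal.*

*Proof. Step 1: the number $\lambda$.* For $\lambda\ge1$ put $\langle W\rangle=\lambda^{-K(W)}[W]$. Let $b_m$ be the largest sum of entries of $\langle W\rangle$ over $|W|=m$. The matrix $\langle NZ\rangle$ has least entry $\beta>0$, so

$$b_{m+m'}\le b_mb_{m'},\qquad b_{m+m'+2}\ge\beta b_mb_{m'}.$$

Hence $\varrho=\lim b_m^{1/m}$ exists, and $\varrho^m\le b_m\le\varrho^{m+2}/\beta$.

Multiplying the two matrices by positive scalars multiplies $\varrho$ by a number between those scalars. So $\varrho$ is continuous in $(\lambda,c)$ and strictly decreases to zero in $\lambda$. At $\lambda=1$ it is at least $1+\theta$. There is therefore a unique $\lambda=\lambda(c)>1$ with $\varrho=1$, and it depends continuously on $c$. With this choice, $1\le b_m\le1/\beta$ and

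$$a(W)\le C\lambda^{K(W)}\quad\text{for all }W. \tag{4.2}$$

*Step 2: a threshold rule.* For $x\ge0$ in $\mathbb R^2$ define

$$V(x)=\limsup_{m\to\infty}\max_{|W|=m}\|\langle W\rangle x\|_1.$$

This function is finite, monotone, positively homogeneous and subadditive, hence continuous. It satisfies

$$V(x)=\max\{V(\langle Z\rangle x),V(\langle N\rangle x)\}. \tag{4.3}$$

Also $V(1,1)\ge1$, so $V(x)\ge V(\langle NZ\rangle x)\ge\beta\|x\|_1$.

Call $W$ *tight at* $x\ne0$ if $V(\langle W\rangle x)=V(x)$. By (4.3), there is an infinite word all of whose prefixes are tight at $x$. It contains $N$, since $\langle Z\rangle^m\to0$. For a tight $W$ containing $N$, both coordinates of $\langle W\rangle(1,0)$ are positive. Thus for $h>0$ there is $\eta>0$ with

$$V(x+(h,0))\ge V\big(\langle W\rangle(x+(h,0))\big)\ge(1+\eta)V(x).$$

So $V$ is strictly increasing in its first coordinate. Consequently,

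$$\frac{V(Z(1,u))}{V(N(1,u))}=\frac{V\big(1,\,u/(1+\theta u)\big)}{V\big((1+\theta)/(1+\theta u),\,1\big)}$$

is strictly increasing on $[0,1]$. We conclude that

$$Z\text{ tight at }(1,u)\text{ and }N\text{ tight at }(1,u')\ \Longrightarrow\ u\ge u'. \tag{4.4}$$

*Step 3: tight words are balanced.* On the ratio $u=d/a$, the letters act by the increasing maps

$$Z:u\mapsto\frac u{1+\theta u},\qquad N:u\mapsto\frac{1+\theta u}{1+\theta}.$$

They send $(0,1]$ onto $(0,\frac1{1+\theta}]$ and $(\frac1{1+\theta},1]$, respectively.

Let $\mathcal T$ be the set of words tight at some $(1,u)$ with $0<u\le1$. It contains all factors, that is, consecutive subwords, of its members. It cannot contain both $ZWZ$ and $NWN$: the ratio after $ZW$ would be smaller than that after $NW$, contrary to (4.4).

A set of binary words that is closed under factors and has no such pair is *balanced* [13, Proposition 2.1.3]. This means that $|W|_N$ varies by at most one among its words of a given length. The largest of these counts is subadditive in the length, and the smallest is superadditive. So there is $\gamma=\gamma(c)\in[0,1]$ with

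$$\big||W|_N-\gamma|W|\big|\le1\quad(W\in\mathcal T). \tag{4.5}$$

We claim that $W_m(\gamma)\in\mathcal T$ for all $m$. Take an infinite tight word at $(1,1)$. Let $H(n)$ count the $N$'s among its first $n$ letters, and put $f(n)=H(n)-\gamma n$. By (4.5), $f$ has oscillation at most one.

If $\gamma$ is rational with reduced denominator $q$, balance prevents the integers $f(n+q)-f(n)$ from taking both signs. They therefore vanish for large $n$. After deleting a prefix, we may assume that $f$ has period $q$.

For any $\gamma$, choose $n$ with $f(n)\ge\sup f-\eta$. Then

$$\gamma r-1\le H(n+r)-H(n)\le\gamma r+\eta.$$

For small $\eta$, this forces $H(n+r)-H(n)=\lfloor\gamma r\rfloor$ for all $r\le m$ with $\gamma r\notin\mathbb Z$. For the remaining $r$ this equality follows from periodicity. The claim is proved.

Thus $V(\langle W_m(\gamma)\rangle(1,1))\ge V(1,0)>0$. Since $d\le a$, we get

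$$a(W_m(\gamma))\ge C^{-1}\lambda^{K(W_m(\gamma))}. \tag{4.6}$$

The upper bound in (a) now follows from (3.2), Lemma 4.1 and (4.2). It is attained by (2.3) and (4.6).

*Step 4: other frequencies lose.* A word tight at $(1,0)$ starts with $N$ and continues with a word of $\mathcal T$. So a word of length $L$ with $||W|_N-\gamma L|>2$ is tight at no $(1,u)$ with $u\in[0,1]$. Call such a word *bad*. For fixed $L$, compactness shows that bad words reduce $V$ by a uniform factor less than one.

Given $\epsilon>0$, fix $L>4/\epsilon$. Cut a word of length $m$ with $||W|_N-\gamma m|\ge\epsilon m$ into pieces of length $L$ and a remainder. At least $\epsilon m/(2L)-1$ pieces are bad. Hence, for all such words,

$$a(W)\le Ce^{-\eta m}\lambda^{K(W)}, \tag{4.7}$$

where $C,\eta>0$ depend only on $\epsilon,c,\theta$. Together with (3.2), Lemma 4.1 and the inequality $\gamma<1$ proved next, this gives (b).

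*Step 5: dependence on $c$.* Put $s(\gamma')=\limsup_m m^{-1}\ln a(W_m(\gamma'))$. We have shown that

$$s(\gamma')\le(1+c\gamma')\ln\lambda(c), \tag{4.8}$$

with equality at $\gamma(c)$ and a uniform gap outside each neighborhood of $\gamma(c)$. Since $\lambda(c)$ is continuous, so is $\gamma(c)$.

Let $c<c'$, $\gamma=\gamma(c)$ and $\gamma'=\gamma(c')$. Using (4.8) at both costs gives $(1+c\gamma')(1+c'\gamma)\ge(1+c\gamma)(1+c'\gamma')$, that is, $\gamma\ge\gamma'$.

Since $s(0)=0$, we have $\gamma(c)>0$. Put $\tau=\theta/(1+\theta)$. The letter $N$ multiplies $a$ by $1+\theta$ and multiplies $1-u$ by $\tau$. The letter $Z$ multiplies $a$ by $1+\theta u$ and leaves $1-u\ge\tau$. So each repetition of $N^rZ$ multiplies $a$ by at least $(1+\theta)^r(1+\theta-\theta\tau^r)$. If $\gamma(c)=1$, then $\lambda^{1+c}=1+\theta$, and (4.2) bounds this number by $(1+\theta)^{r+1}\lambda^{-c}$. That fails for large $r$, so $\gamma(c)<1$.

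Each repetition of $Z^{m-1}N$ multiplies $d$ by at least $m\theta$, so $\lambda^{m+c}\ge m\theta$. Taking $m=\lceil c\rceil$ shows that $c\ln\lambda(c)\to\infty$ as $c\to\infty$. Since $s\le\ln(1+\theta)$, equality in (4.8) gives $\gamma(c)\to0$.

As $c\to0$, we have $s(\gamma(c))\to\ln(1+\theta)$, because $\lambda^{1+c}\ge1+\theta$. In a mechanical word of slope at most $1-\epsilon$, the letter $Z$ has frequency at least $\epsilon$, and runs of $N$ are shorter than $1/\epsilon$. Each $Z$ after the first then multiplies $a$ by at most $1+\theta-\theta\tau^{1+1/\epsilon}$. So $s$ is bounded away from $\ln(1+\theta)$ on $[0,1-\epsilon]$, and $\gamma(c)\to1$. Hence $\gamma$ is onto $(0,1)$.

*Step 6: rational values.* The words $W_m(k/m)$ with $k/m$ reduced are the *Christoffel words*. If $0<k/m<1$, then $B=W_m(k/m)$ factors as $B=UU'$, where all $UB^n$ and $B^nU'$ are Christoffel words, and the slopes of $U$ and $U'$ lie on opposite sides of $k/m$ [3, Chapter 3].

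Suppose that $\gamma$ takes the value $k/m$ at only one point $c$. Choose $c_n$ such that $\gamma(c_n)$ is the slope of $UB^n$. By monotonicity, $c_n\to c$.

The matrix $[B]$ is positive. If $r$ is its spectral radius, then $r^{-n}[B]^n\to x\ell$, where $x=(1,u)$ with $0<u\le1$, and $\ell$ is a row vector with $\ell x=1$. At cost $c_n$, (4.2) and (4.6) show that $\langle B\rangle^n\langle U\rangle$ has spectral radius one, while $\langle B\rangle$ has spectral radius at most one. So $r^{-n}[B]^n\langle U\rangle$ has spectral radius at least one. In the limit, $\ell\langle U\rangle x\ge1$ at cost $c$.

At cost $c$ we have $\langle B\rangle x=x$ and $\langle B\rangle^n\langle U\rangle x\to(\ell\langle U\rangle x)x$. Since $V$ never increases along a word, $BUB$ is tight at $x$. The same argument applies to $BU'B$.

Every factor of length $m$ of the periodic word $BUBU\dots$ occurs in $BUB$, and likewise for $U'$. By averaging, one of these factors has fewer than $k$ letters $N$ and another has more than $k$. This contradicts balance. ∎

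COROLLARY 4.3. *For $1\le k\le m$, the largest guaranteed R-order of an iteration with $m$ values of $F$ and $k$ values of $F'$ per step, with memory allowed, is the spectral radius $p(m,k)$ of $[W_m(k/m)]$. For $k\ge m$ it is $(1+\theta)^m$. Moreover,*

$$\lambda(c)=\sup_{1\le k\le m}p(m,k)^{1/(m+ck)}. \tag{4.9}$$

*Proof.* If $k<m$, choose $c$ with $\gamma(c)=k/m$. By (4.2) and (4.6), $p(m,k)=\lambda(c)^{m+ck}$, and Theorem 4.2(a) applies. If $k\ge m$, use (3.2) and the fact that a block multiplies $a$ by at most $1+\theta$, with equality for $N$.

The identity $s(\gamma(c))=(1+c\gamma(c))\ln\lambda(c)$ and Theorem 4.2(c) show that $s$ is continuous on $(0,1)$. Since $s(k/m)=m^{-1}\ln p(m,k)$, (4.9) follows from (4.8). ∎

REMARK 4.4. (a) The number $p(m,1)$ is the larger root of

$$p^2-(1+(m+1)\theta)p+\theta(1+\theta)=0.$$

For $m\ge2$ it exceeds the order $1+m\theta$ of Shamanskii's method. Since also $\gamma(c)<1$, we have $\lambda(c)>(1+m\theta)^{1/(m+c)}$ for all $m\ge1$ and $c>0$.

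(b) No iteration with two values of $F$ and two of $F'$, such as the one in [1], has guaranteed R-order above $(1+\theta)^2\le4$ on this class.

(c) Method (1.2) needs one factorization per derivative and one linear solve per evaluation. Newton steps with a delayed derivative also occur in Bojańczyk's asynchronous method [4]. In (1.2) the residual may be delayed as well.

**5. Conditions on the second derivative.** Let $c=1$, and take $\theta=1$ in $Z$ and $N$. Let $\mathcal F_2(\delta)$ be the class $\mathcal F(w,\delta)$ with $w(t)=t$. For $2<\nu\le3$, let $\mathcal F_\nu(\delta)$ consist of its twice differentiable members with

$$\|F''(x)-F''(y)\|\le\tfrac12\|x-y\|^{\nu-2}.$$

Put $\mu=\min\{\nu,1+\sqrt2\}$, and define

$$P_0=\mu,\qquad P_1=3\mu+1,\qquad P_{k+1}=4P_k-2P_{k-1}.$$

THEOREM 5.1. *For $2\le\nu\le3$, the largest efficiency index* (4.1) *on the classes $\mathcal F_\nu(\delta)$ is*

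$$\Lambda=\sup_{k\ge0}P_k^{1/(3k+2)}.$$

*For $\nu\le\nu_0=(4-2\sqrt2)(2+\sqrt2)^{2/3}+1-\sqrt2=2.242\dots$, it equals $(2+\sqrt2)^{1/3}$ and is attained by* (1.3). *For $\nu\ge1+\sqrt2$, it equals $(1+\sqrt2)^{1/2}$ and is attained by the King–Werner method.*

*Proof.* The matrix $A=[NZ]=\begin{pmatrix}3&1\\1&1\end{pmatrix}$ has eigenvalues $2\pm\sqrt2$, and $P_k$ is the first coordinate of $A^k(\mu,1)$. Hence

$$P_k=Q(2+\sqrt2)^k+(\mu-Q)(2-\sqrt2)^k,\qquad Q=\frac{\mu+\sqrt2-1}{4-2\sqrt2}\ge\mu.$$

This gives the two stated values of $\Lambda$, and $\Lambda^3\ge2+\sqrt2$ in all cases.

*Step 1: attainment.* Let $p$ be the current approximation and $q$ the last J-node. The King–Werner block $M$, of cost two, computes

$$p'=p-F'(q)^{-1}F(p),\qquad q'=\tfrac12(p+p'),\qquad p''=p-F'(q')^{-1}F(p).$$

By (2.4) and the midpoint rule,

$$\|p''-x_*\|\le\|p-x_*\|\,\|p'-x_*\|+\|p-x_*\|^\nu.$$

Let $(a,d)$ stand for the bounds $3\|p-x_*\|\le(3\delta)^a$ and $3\|q-x_*\|\le(3\delta)^d$. Then $M$ yields $(\min\{2a+d,\nu a\},a)$. If $d/a\ge\sqrt2-1$, we may replace this by $(\mu a,a)$.

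That inequality holds initially and is preserved by this map and by $A$. So each cycle $M(NZ)^k$ multiplies $a$ by $P_k$ at cost $3k+2$. The supremum $\Lambda$ is attained by one of these cycles or, if it equals $(2+\sqrt2)^{1/3}$, by (1.3).

*Step 2: invisible functions.* We repeat Step 1 of Theorem 3.1. For $\nu>2$, the norm is now the largest of the suprema of $g,g',g''$ and the Hölder constant of $g''$. The functions $h^\nu\Psi(t/h,s/h)$, and products of two functionals of norm at most one, have uniformly bounded norms.

Adding one evaluation does not change the index, so assume that the solver starts with J. Initial steps are treated as before.

Suppose a block begins after $n$ evaluations. Put $t=t_n$ and $T=\rho_n$. We maintain a number $D\ge T$ and a functional $s$ of norm at most one that vanishes at all earlier J-nodes, with

$$|s(z_m)-D|\le D/100\quad(m\ge n).$$

After a J in position $m$ we take $(s,D)=(t_{m-1},\rho_{m-1})$, except in case (i) below.

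For the R that opens the block, use $g=ts$ and $G=TD$.

For any J in the block, in position $m$, the function (3.7) is available, with $h=T/(2m)$ and $h^\nu$ in place of $hw(h)$. It allows $G=T^\nu$. We use it for every J after the first.

For the first J, with node $y$, put $\alpha=t(y)/T$, $\beta=s(y)/D$ and $\zeta=\max\{|\alpha|,|\beta|\}$.

(i) Suppose $|\alpha-\beta|\ge\zeta/10$. Set $s'=(\beta t-\alpha(T/D)s)/(2\zeta)$, or $s'=t$ if $\zeta=0$. Then $\|s'\|\le1$, $s'$ vanishes at all J-nodes including $y$, and $|s'(z_{n+1})|\ge T/25$. Rescale $s'$ so that $s'(z_{n+1})=T/25$.

Later zeros differ from $z_{n+1}$ by at most $2\kappa^2T$, so $(s',T/25)$ is a valid new pair $(s,D)$. The function $t_{n+1}s'$ is $(n+2)$-invisible. Using it or (3.7), we may take $G=\max\{\rho_{n+1}T,T^\nu\}$.

(ii) Suppose $|\alpha-\beta|<\zeta/10$. We take $G=\min\{T^2,TD^{\nu-1}\}$.

If $|\beta-1|\ge1/4$, use $g=D^\nu\varphi(t/D)\psi(s/D)$, where $\psi$ is smooth, equals one on $[0.9,1.1]$, and vanishes outside $[0.8,1.2]$. It is invisible, and its value at $z_{n+2}$ is at least $TD^{\nu-1}/2$.

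If $|\beta-1|<1/4$, then $0.675<\alpha<1.39$. Consider

$$g=t^2-2\alpha TD\,\varphi(t/D)\chi(s/D).$$

Near $y$ and $z_{n+2}$ it equals $t^2-2\alpha Tt$. So $g'(y)=0$ and $|g(z_{n+2})|\ge T^2/4$. It is also invisible at the earlier nodes, and its norm is at most $C\max\{1,TD^{1-\nu}\}$. Dividing by this maximum gives (3.5).

Now put $a=\ln(1/T)$ and $d=\ln(1/D)$, so $0\le d\le a$. By (3.3), a block ending at position $m$ produces a pair that is bounded, up to an additive $O(m^2)$, as follows:

$$\begin{aligned}
\mathrm R&:\ (a+d,\ d),\\
\mathrm{RJ}&:\ (\min\{2a+d,\nu a\},\ a)\ \text{ or }\ (\max\{2a,a+(\nu-1)d\},\ a+d),\\
\mathrm{RJJ}&:\ (\nu a,\ \min\{2a+d,\nu a\}),\\
\mathrm{RJ}^k,\ k\ge3&:\ (\nu a,\ \nu a).
\end{aligned} \tag{5.1}$$

In the third line we used $\max\{2a,a+(\nu-1)d\}\le\min\{2a+d,\nu a\}$.

It remains to find a monotone sublinear function $V(a,d)\ge a$ which each map in (5.1) multiplies by at most $\Lambda^r$ on $0\le d\le a$, where $r$ is the length of the block. Summing the additive errors then gives $\ln(1/\rho_n)\le C\Lambda^n$ for all $n$, since an unfinished block has the same form as a finished one. By (3.6), the index is then at most $\Lambda$.

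*Step 3: the case $\nu\le1+\sqrt2$.* Define

$$\Phi(x)=\sup_{k\ge0}\Lambda^{-3k}(A^kx)_1,\qquad V(x)=\max\{\Phi(x),\Phi(Zx)/\Lambda\}.$$

We have $\Phi(Ax)\le\Lambda^3\Phi(x)$ and $\nu\le\Phi(\nu,1)\le\Lambda^2$, as well as $\Lambda>1.505$ and $\Lambda^2>2.267$. The first row of $(2+\sqrt2)^{-k}A^k$ is a convex combination of $(1,0)$ and $\frac14(2+\sqrt2,\sqrt2)$. Therefore

$$a\le\Phi(a,d)\le\max\{a,\ 0.854a+0.354d\}. \tag{5.2}$$

Let $x=(1,u)$ with $0\le u\le1$, so that $V(x)\ge\max\{1,(1+u)/\Lambda\}$. Since $Z^2x\le\frac32Zx$, we get $V(Zx)\le\Phi(Zx)\le\Lambda V(x)$. Next,

$$V(\nu,1)\le\max\{\Lambda^2,(\Lambda^2+1)/\Lambda\}=\Lambda^2,\qquad V(\nu,\nu)\le1.38\,\nu\le\Lambda^3.$$

This handles all maps except the second one for RJ. Its value is at most $y=(b,1+u)$, where $b=\max\{2,1+\sqrt2u\}$. By (5.2),

$$\Phi(y)\le\max\{2.062+0.354u,\ 1.208+1.562u\}\le\max\{2.267,\ 1.505(1+u)\}\le\Lambda^2V(x).$$

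If $b=2$, then $\Phi(Zy)=\Phi(Ax)\le\Lambda^3V(x)$. Otherwise,

$$\Phi(Zy)\le2.062+2.416u\le2.267(1+u)\le\Lambda^3V(x).$$

Hence $V(y)\le\Lambda^2V(x)$.

*Step 4: the case $\nu\ge1+\sqrt2$.* Here $\Lambda^2=1+\sqrt2$, and it suffices to take $\nu=3$ in (5.1). Let $V$ be the maximum of the linear forms

$$\ell_1=(1,\sqrt2-1),\qquad \ell_2=\tfrac23(1,\sqrt2),\qquad \ell_3=(1.04,\,0.26).$$

The table gives $\Lambda^{-r}\ell_i$ composed with each map, to three decimals. The entries $\ell_1$ and $\ell_2$ are exact.

| map | $r$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $(a+d,d)$ | 1 | (0.644, 0.910) | (0.429, 1.036) | (0.669, 0.837) |
| $(2a+d,a)$ | 2 | $\ell_1$ | (0.943, 0.276) | (0.969, 0.431) |
| $(2a,a+d)$ | 2 | (1.000, 0.172) | (0.943, 0.391) | (0.969, 0.108) |
| $(a+2d,a+d)$ | 2 | (0.586, 1.000) | $\ell_2$ | (0.538, 0.969) |
| $(3a,2a+d)$ | 3 | (1.021, 0.110) | (1.036, 0.251) | (0.970, 0.069) |

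To compare linear forms on $0\le d\le a$, it suffices to test $(1,0)$ and $(1,1)$. The top right entry is at most $0.1\ell_1+0.9\ell_2$, and every other entry is at most one of the $\ell_i$. Finally, $V(3,3)<4.83<\Lambda^4$, which covers the longer blocks. ∎

REMARK 5.2. (a) George et al. [9] obtain order six for a Jarratt-like method from conditions on the first three derivatives. Since $(1+\sqrt2)^2<6$, no solver with four evaluations per step has guaranteed R-order six on $\mathcal F_3(\delta)$. So a Lipschitz second derivative is not enough for such a result.

(b) The maximizing $k$ tends to infinity as $\nu$ decreases to $\nu_0$, because at $\nu_0$ every $P_k^{1/(3k+2)}$ is less than $(2+\sqrt2)^{1/3}$.

(c) We do not treat $\nu>3$, or unequal costs when $\nu>2$.

**6. Numerical examples.**

EXAMPLE 6.1. Let $\theta=1$. The table compares the orders in Corollary 4.3 with the best orders of compositions of Shamanskii steps that use the same evaluations.

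| values of $F$ | values of $F'$ | Shamanskii | optimal order $p(m,k)$ |
|---|---|---|---|
| 2 | 1 | 3 | $2+\sqrt2\approx3.414$ |
| 3 | 1 | 4 | $(5+\sqrt{17})/2\approx4.562$ |
| 2 | 2 | 4 | $4$ |
| 3 | 2 | 6 | $4+2\sqrt3\approx7.464$ |
| 5 | 2 | 12 | $8+2\sqrt{15}\approx15.746$ |

There is also a gain without memory. For JRRJR, (2.2) gives $a_1,\dots,a_5=1,2,3,4,7$. This is a step of order seven with three values of $F$ and two of $F'$, under a Lipschitz condition alone.

EXAMPLE 6.2. For $F(x)=x+x|x|$, a step (1.2) with residual at $p$ and derivative at $q$ gives $p(2|q|-|p|)/(1+2|q|)$. Starting from $0.1$, the errors are as follows.

| evaluations | 3 | 6 | 9 | 12 |
|---|---|---|---|---|
| two-step Shamanskii | $1.3\cdot10^{-3}$ | $4.7\cdot10^{-9}$ | $2.1\cdot10^{-25}$ | $1.7\cdot10^{-74}$ |
| (1.2) with $\Sigma_{1/2}$ | $1.3\cdot10^{-3}$ | $3.3\cdot10^{-10}$ | $6.4\cdot10^{-33}$ | $1.6\cdot10^{-110}$ |

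The last three errors in the second row give the computational order $3.42$, in agreement with $2+\sqrt2$.
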